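# Immunity to Coalitional Manipulation in Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An allocation rule is immune to coalitional manipulation if no coalition gains by reallocating worth internally or by underreporting its worth. Basteck and Huettner (2023) characterize the Shapley value by immunity, efficiency, symmetry, and the null player property, on domains that allow arbitrarily negative reports. We ask which rules satisfy these axioms when the reported game must be monotone. We determine all of them on strictly monotone games, and all continuous ones on the whole domain. They multiply the difference between the Shapley value and equal division by a factor that depends on the worth and the dividend of the grand coalition. One of them awards everything to a single player in games arbitrarily close to the majority game. For convex domains in general, we give a necessary and sufficient condition for immunity to single out the Shapley value among continuous rules. We also extend Casajus and Huettner's characterization of the egalitarian Shapley values to superadditive games, and show that it fails for monotone games.

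## 1 Introduction

Many applications of the Shapley value involve games that are monotone by construction. Serving more aircraft does not make a runway cheaper (Littlechild and Owen, 1973), and adding a regressor does not lower the explained variance (Lipovetsky and Conklin, 2001; Huettner and Sunder, 2012). A group that misrepresents such a game must report a monotone game, or else the misrepresentation is evident.

Basteck and Huettner (2023) study two ways for a coalition to misrepresent a game. It may move worth among its subcoalitions without affecting the marginal contributions of outsiders, or it may understate its own worth. *Reallocation-proofness* and *weak coalitional monotonicity* (Zhou, 1991) make these manipulations unprofitable. Basteck and Huettner combine them with efficiency, symmetry, and null player to characterize the Shapley value, both on all games and on superadditive games. Their argument uses reports in which some players have very large negative worths and others very large positive ones.

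We ask what remains of this result if such reports are not available. The answer has three parts.

- On the interior of any convex domain that treats the players alike, an efficient, symmetric, and immune rule has the form $\mathrm{ED}+\alpha\,(\mathrm{Sh}-\mathrm{ED})$. Here, ED is equal division, Sh is the Shapley value, and $\alpha\ge0$ depends only on the worth and the Harsanyi dividend of the grand coalition.
- Among continuous rules, the five axioms force $\alpha=1$ exactly when Shapley payoffs can be unbounded while these two numbers stay fixed.
- On monotone games they do not force $\alpha=1$, and we find all possible factors. With an even number of players, the factor at a given game ranges over $[1-\delta,\,1/(1-\delta)]$, where $\delta$ is the grand coalition's dividend in absolute value, as a fraction of its largest possible size.

The departure from the Shapley value can be large. Mix the majority game with an arbitrarily small amount of a dictatorship. The Shapley value divides almost equally, but there is a rule satisfying all five axioms that gives the dictator everything.

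Besides Basteck and Huettner (2023), the closest work is Casajus and Huettner (2014), who characterize the constant mixtures of Sh and ED on the domain of all games; see Yokote and Funaki (2017) for related results. Basteck and Huettner point out that it is unclear how to carry that proof out within superadditive games. We show that the result does hold there. Pintér (2015) proves Young's (1985) characterization on several subclasses, including monotone games. His auxiliary games may raise the worth of the grand coalition, which reallocation-proofness does not permit. We instead average over permutations of the players, which keeps this worth fixed and stays inside any convex domain that treats the players alike.

Section 2 gives an example and the definitions. Section 3 states the main results, Section 4 relates them to characterizations by monotonicity, and Section 5 concludes. Proofs and counterexamples are in the appendix.

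## 2 Problem formulation

We begin with a rule for three players that is immune to manipulation and differs from the Shapley value.

### 2.1 Example with Three Players

Three data providers share a revenue of 120. Their data overlap, so that any two of them earn much of the total. Put
$$d=v(123)-v(12)-v(13)-v(23)+v(1)+v(2)+v(3),\qquad \delta=\frac{\max\{d,\,-d/2\}}{v(123)}.$$
The rule $\varphi^{\max}$ starts from the equal share of 40 and divides each Shapley payoff's deviation from it by $1-\delta$.

| | $v(1)$ | $v(2)$ | $v(3)$ | $v(12)$ | $v(13)$ | $v(23)$ | $\delta$ | Sh | $\varphi^{\max}$ |
|---|---|---|---|---|---|---|---|---|---|
| (a) | 44 | 12 | 4 | 116 | 108 | 76 | 1/2 | (64, 32, 24) | (88, 24, 8) |
| (b) | 44 | **14** | 4 | **118** | 108 | 76 | 1/2 | (64, 33, 23) | (88, 26, 6) |
| (c) | 44 | 12 | 4 | 116 | 108 | **36** | 1/3 | (232, 76, 52)/3 | (96, 18, 6) |

Game (a) is the true game. In (b), providers 2 and 3 attribute more of their joint worth to provider 2, leaving the marginal contributions of provider 1 intact. Under $\varphi^{\max}$ they still receive 32 in total. In (c), they underreport their joint worth, and their total falls to 24. We will see that no manipulation of either kind is ever profitable, as long as both games are monotone.

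The five axioms nevertheless restrict the payoffs considerably. In game (a), they allow exactly the segment from $(46,38,36)$ to $(88,24,8)$.

### 2.2 Basic definitions

Fix a player set $N$ with $n\ge3$ members. A game is a map $v:2^N\to\mathbb R$ with $v(\varnothing)=0$. We write $s=|S|$, $x_S=\sum_{i\in S}x_i$, and $\partial_iv(S)=v(S\cup i)-v(S)$ for $S\subseteq N\setminus i$. Player $i$ is *null* if $\partial_iv=0$. Players $i$ and $j$ are *symmetric* if $v(S\cup i)=v(S\cup j)$ for all $S\subseteq N\setminus\{i,j\}$. A vector $x\in\mathbb R^N$ is identified with the *additive* game $S\mapsto x_S$.

Equal division and the Shapley (1953) value are
$$\mathrm{ED}_i(v)=\frac{v(N)}n,\qquad \mathrm{Sh}_i(v)=\sum_{S\subseteq N\setminus i}\frac{\partial_iv(S)}{n\binom{n-1}{s}} .$$
The dividend of the grand coalition is
$$d(v)=\sum_{S\subseteq N}(-1)^{n-s}v(S)=\sum_{S\subseteq N\setminus i}(-1)^{n-1-s}\,\partial_iv(S).\tag{1}$$
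Thus, the marginal contributions of any one player determine $d(v)$.

A set $\mathbb V$ of games is a *regular domain* if it is convex, is closed under permutations of the players, and has a nonempty interior $\mathbb V^\circ$ in the space of all games. Examples are the superadditive games, the convex (supermodular) games, and the games with a nonempty core. Our main example is the domain $\mathbb V^m$ of *monotone* games, in which all marginal contributions are nonnegative. Its interior consists of the *strictly monotone* games, in which they are all positive.

An allocation rule is a map $\varphi:\mathbb V\to\mathbb R^N$. All games in the axioms below belong to $\mathbb V$.

**Efficiency, E.** $\varphi_N(v)=v(N)$.

**Null Player, N.** If $i$ is null in $v$, then $\varphi_i(v)=0$.

**Symmetry, S.** If $i$ and $j$ are symmetric in $v$, then $\varphi_i(v)=\varphi_j(v)$.

### 2.3 Axioms of immunity

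A rule is *immune* if it satisfies the next two axioms for every $M\subseteq N$.

**Reallocation-proofness, R.** If $v(M)=w(M)$ and $v(S\cup T)-v(S)=w(S\cup T)-w(S)$ for all $S\subseteq M$ and $T\subseteq N\setminus M$, then $\varphi_M(v)\ge\varphi_M(w)$.

**Weak Coalitional Monotonicity, W.** If $v(M)\ge w(M)$ and $v(S)=w(S)$ for all $S\ne M$, then $\varphi_M(v)\ge\varphi_M(w)$.

For efficient rules, **R** is equivalent to the following property (Basteck and Huettner, 2023, Lemma 2).

**Constrained Marginality, CM.** If $v(N)=w(N)$ and $\partial_iv=\partial_iw$, then $\varphi_i(v)=\varphi_i(w)$.

The equivalence holds on every domain. Indeed, the hypothesis of **R** says that $v(N)=w(N)$ and that all players outside $M$ are null in $v-w$. Given **E**, applying **R** in both directions to $M=N\setminus i$ yields **CM**, and applying **CM** to each outsider yields **R**.

## 3 Immunity determines the Shapley value up to one factor

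The first result uses neither the null player property nor continuity. A function $A:\mathbb R\to\mathbb R$ is *additive* if $A(t+t')=A(t)+A(t')$ for all $t,t'$.

**Theorem 1.** *Let $\mathbb V$ be a regular domain and let $\varphi$ satisfy **E**, **S**, and **R**. There are additive functions $A_{\mu,d}$ such that*
$$\varphi_i(v)=\mathrm{ED}_i(v)+A_{v(N),d(v)}\big(\mathrm{Sh}_i(v)-\mathrm{ED}_i(v)\big)\tag{2}$$
*for all $v\in\mathbb V^\circ$ and $i\in N$. Conversely, every such formula defines a rule on $\mathbb V$ that satisfies **E**, **S**, and **R**. If $\varphi$ also satisfies **W**, then there is a function $\alpha\ge0$ such that, on $\mathbb V^\circ$,*
$$\varphi(v)=\mathrm{ED}(v)+\alpha\big(v(N),d(v)\big)\big(\mathrm{Sh}(v)-\mathrm{ED}(v)\big).\tag{3}$$

By (1), a game with a null player has $d(v)=0$. So **N** constrains $\alpha$ only at $d=0$, and it is left to **W** to link different values of $d$. A coalition that underreports loses some Shapley payoff, but it also changes $d$, and hence possibly $\alpha$. The second effect is proportional to the distance between the coalition's Shapley payoff and its equal share. This suggests the following criterion.

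**Theorem 2.** *Let $\mathbb V$ be a regular domain and $\mu\ne0$. Suppose that the games in $\mathbb V$ with $v(N)=\mu$ include an interior game and a game with a null player. The following are equivalent.*

*(a) Every continuous rule satisfying **E**, **S**, **N**, **W**, and **R** equals the Shapley value on all games with $v(N)=\mu$.*

*(b) For some $d$, the Shapley value is unbounded on $\{v\in\mathbb V: v(N)=\mu,\ d(v)=d\}$.*

Condition (b) holds if the domain is closed under adding additive games. It fails on every domain of monotone games, because there $0\le\mathrm{Sh}_i(v)\le v(N)$.

We now determine the rules that appear on $\mathbb V^m$. Let $b_+$ be the largest of the numbers $\binom{n-1}{s}$ with $n-1-s$ even, and $b_-$ the largest with $n-1-s$ odd. Put $\rho_+=b_+/b_-$ and $\rho_-=b_-/b_+$. For even $n$, both ratios equal 1. For odd $n$, they are $(n+1)/(n-1)$ and its inverse, in some order. For a nonzero monotone game, define
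$$\delta(v)=\frac1{v(N)}\max\Big\{\frac{d(v)}{b_+},\,-\frac{d(v)}{b_-}\Big\},$$
and let $\epsilon(v)$ be $+$ if $d(v)\ge0$ and $-$ otherwise.

**Lemma 1.** *Every nonzero monotone game has $0\le\delta(v)\le1$ and, for some probability vector $p$,*
$$\mathrm{Sh}(v)=\delta(v)\,\mathrm{ED}(v)+(1-\delta(v))\,v(N)\,p.\tag{4}$$
*For each $\mu>0$, every combination of $d\in[-b_-\mu,\,b_+\mu]$ and $p$ occurs in a monotone game with $v(N)=\mu$.*

Call a function $a:[0,1)\to\mathbb R$ *admissible for $\epsilon\in\{+,-\}$* if
$$a(0)=1,\qquad (1-t)\,a(t)\ \text{ is nonincreasing},\qquad (1-t)^{-\rho_\epsilon}a(t)\ \text{ is nondecreasing}.$$
A *rescaled Shapley value* is obtained by choosing an admissible function $a_{\mu,\epsilon}$ for every $\mu>0$ and both signs, and setting
$$\varphi(v)=\mathrm{ED}(v)+a_{v(N),\epsilon(v)}\big(\delta(v)\big)\,\big(\mathrm{Sh}(v)-\mathrm{ED}(v)\big).$$
If $v$ is the zero game or $\delta(v)=1$, we set $\varphi(v)=\mathrm{ED}(v)$, which then equals $\mathrm{Sh}(v)$. The following is our main result.

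**Theorem 3.** *On the domain of monotone games, every rescaled Shapley value satisfies **E**, **S**, **N**, **W**, and **R**. Conversely, every rule satisfying these axioms coincides with a rescaled Shapley value on all strictly monotone games. If the rule is continuous, it does so on all monotone games.*

Every admissible function lies between $(1-t)^{\rho_\epsilon}$ and $(1-t)^{-1}$. Both bounds are admissible, as are their convex combinations. They define the rules
$$\varphi^{\min}=\mathrm{ED}+(1-\delta)^{\rho_\epsilon}(\mathrm{Sh}-\mathrm{ED}),\qquad \varphi^{\max}=\mathrm{ED}+\frac{\mathrm{Sh}-\mathrm{ED}}{1-\delta}.$$

**Corollary 1.** *At a strictly monotone game $v$, the payoff vectors chosen by rules on $\mathbb V^m$ satisfying the five axioms form exactly the segment from $\varphi^{\min}(v)$ to $\varphi^{\max}(v)$.*

On strictly monotone games, all these rules therefore rank the players as the Shapley value does, and $\varphi^{\min}$ weakly Lorenz dominates all of them. None assigns a negative payoff, since (4) gives $\varphi^{\max}(v)=v(N)p$.

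Let $q$ be the majority game, with worth 1 if $s>n/2$ and 0 otherwise, and let $u_1$ be the dictatorship of player 1. For $0<\eta<1$, the game $v=(1-\eta)q+\eta u_1$ has $\delta(v)=1-\eta$. Hence,
$$\mathrm{Sh}_1(v)=\frac{1-\eta}{n}+\eta,\qquad \varphi^{\max}_1(v)=1 .$$
The rule $\varphi^{\max}$ is discontinuous at $q$, but the continuous rule given by $a(t)=\min\{1/\eta,\,1/(1-t)\}$ makes the same choice at $v$.

This game is superadditive, so requiring superadditivity along with monotonicity does not prevent large departures from the Shapley value. Convexity does, when there are many players.

**Proposition 1.** *(i) On nonnegative superadditive games, every rescaled Shapley value satisfies the five axioms. If $n$ is odd, no other continuous rule does.*

*(ii) On nonnegative convex games, every continuous rule satisfying the five axioms has*
$$|\varphi_i(v)-\mathrm{Sh}_i(v)|\le\frac{n+1}{(n-1)^2}\,v(N)\qquad\text{for all } v \text{ and } i.$$

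## 4 Comparison to characterizations by monotonicity

Young's marginality axiom is **CM** without the condition $v(N)=w(N)$. Together with **E** and **S**, it characterizes the Shapley value on monotone games (Pintér, 2015). By Theorem 3, the weakening to **CM** has real consequences on this domain, even when **N** and **W** are added.

The next axiom, due to van den Brink et al. (2013), implies both **CM** and **W**.

**Weak Monotonicity, M⁻.** If $v(N)\ge w(N)$ and $\partial_iv\ge\partial_iw$, then $\varphi_i(v)\ge\varphi_i(w)$.

Casajus and Huettner (2014) show that on the domain of all games, **E**, **S**, and **M⁻** characterize the egalitarian Shapley values of Joosten (1996). Theorem 1 extends this to restricted domains.

**Theorem 4.** *Let $\mathbb V$ be a regular domain that is closed under adding additive games. A rule on $\mathbb V$ satisfies **E**, **S**, and **M⁻** if and only if it equals $\alpha\,\mathrm{Sh}+(1-\alpha)\,\mathrm{ED}$ for some constant $\alpha\in[0,1]$.*

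No continuity is assumed here. The theorem covers superadditive games, the case raised by Basteck and Huettner (2023, Section 4), as well as convex games and games with a nonempty core.

The conclusion fails on monotone games. The rescaled Shapley value with $a(t)=1-t/(2n+1)$ satisfies **E**, **S**, **M⁻**, and even **N**; see Appendix A.4.

## 5 Concluding Remarks

Whether immunity identifies the Shapley value depends on what a coalition can credibly report. On the interior of every regular domain, immunity makes an efficient and symmetric rule depart from equal division in the direction of the Shapley value, if at all. Fixing the size of this departure requires unbounded reports.

The remaining freedom is tied to the interaction of all $n$ players. On monotone games, every continuous rule satisfying the five axioms equals the Shapley value wherever $d(v)=0$. In particular, if the player set may vary and adding a null player must leave payoffs unchanged (Derks and Haller, 1999), then the Shapley value is again the only continuous solution.

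We have not determined whether discontinuous rules have further freedom at monotone games with a zero marginal contribution. The exact class of continuous rules on nonnegative superadditive games with even $n$ also remains to be found.

## A Appendix

After some notation, we prove the theorems, treat the two smaller domains, and give the counterexamples.

### A.1 Additional Notation

Put $y(v)=\mathrm{Sh}(v)-\mathrm{ED}(v)$. For fixed $\mu$, let
$$\mathbb V_\mu=\{v\in\mathbb V:v(N)=\mu\},\qquad \Omega=\mathbb V_\mu\cap\mathbb V^\circ,\qquad J=d(\Omega).$$
We consider only $\mu$ with $\Omega\ne\varnothing$. Then $\Omega$ is convex, permutation invariant, and open in the hyperplane $v(N)=\mu$. A proper convex combination of a game in $\mathbb V_\mu$ and a game in $\Omega$ lies in $\Omega$. Hence $\Omega$ is dense in $\mathbb V_\mu$, and $J$ is the interior of the interval $d(\mathbb V_\mu)$. Averaging over all permutations shows that each $d\in J$ is the dividend of a game in $\Omega$ in which all players are symmetric. We call such a game *symmetric*.

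Let $u_T$ be the unanimity game of $T$, and write $v=\sum_{T\neq\varnothing} d^v(T)u_T$, so that $d(v)=d^v(N)$. Let $X$ be the space of additive games with total worth zero. For $|T|\ge2$, put
$$e_T=u_T-\frac1{|T|}\sum_{j\in T}u_j .$$
In $e_T$, the members of $T$ are symmetric and the other players are null. Every game $u$ with $u(N)=0$ can be written as
$$u=\sum_{|T|\ge2}d^u(T)\,e_T+x,\qquad x\in X.\tag{5}$$

For $\varnothing\ne S\ne N$, let $\mathbf 1_S$ be the game with worth 1 at $S$ and 0 elsewhere. Then
$$d(\mathbf 1_S)=(-1)^{n-s},\qquad y_S(\mathbf 1_S)=\binom ns^{-1}.\tag{6}$$

We use the following *path principle*. Suppose that a function on an open convex set is constant along every line in each of some given directions. Then it takes equal values at any two points whose difference lies in the span of these directions. To see this, cut the segment between the points into short pieces, and replace each piece by a path in the given directions that stays in the set.

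### A.2 Proofs

#### A.2.1 Proof of Theorem 1

Formula (2) satisfies **E** because the functions are additive and $y_N=0$. It clearly satisfies **S**. By (1), it satisfies **CM**, and hence **R**.

Conversely, let $\varphi$ satisfy **E**, **S**, and **CM**, and fix $\mu$. The first claim is a local version of the Cauchy equation argument used by Casajus and Huettner (2014) and Basteck and Huettner (2023).

**Claim 1.** *For each $v\in\Omega$ there is a unique additive function $A_v$ such that $\varphi_i(v+x)-\varphi_i(v)=A_v(x_i)$ for all $i$ and all sufficiently small $x\in X$.*

Choose $\eta>0$ such that $v+x\in\Omega$ whenever $x\in X$ and $\|x\|_\infty<\eta$. By **CM**, for these $x$,
$$\varphi_i(v+x)-\varphi_i(v)=h_i(x_i),$$
where $h_i$ is a function on $(-\eta,\eta)$ with $h_i(0)=0$. By **E**, $\sum_ih_i(x_i)=0$.

Vectors with two nonzero entries give $h_i(t)=-h_k(-t)$ for $i\ne k$. As $n\ge3$, all $h_i$ equal one odd function $h$. Vectors with three nonzero entries now give $h(t+t')=h(t)+h(t')$ for $|t|,|t'|<\eta/2$.

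Define $A_v(t)=m\,h(t/m)$ for any positive integer $m$ with $|t/m|<\eta/2$. Two choices $m,m'$ both give $mm'h(t/(mm'))$, so $A_v$ is well defined. It is additive and agrees with $h$ near zero. Uniqueness holds because additive functions that agree near zero agree everywhere. ⋄

**Claim 2.** *On $\Omega$, the function $A_v$ depends only on $d(v)$.*

For small $x,x'\in X$, Claim 1 gives $\varphi_i(v+x+x')-\varphi_i(v+x)=A_v(x_i')$. So $A_{v+x}=A_v$. Thus $v\mapsto A_v$ is locally constant, and therefore constant, along lines with direction in $X$.

Next, let $T\ne N$ and $w=v+te_T\in\Omega$. Pick $i\notin T$. By **CM**, $\varphi_i(w+x)=\varphi_i(v+x)$ for all small $x\in X$, so $A_w=A_v$. The claim follows from (5) and the path principle. ⋄

Write $A_d$ for this function and define, on $\Omega$,
$$\chi_i(v)=\varphi_i(v)-\mu/n-A_{d(v)}(y_i(v)).$$
Then $\chi$ satisfies **S** and **CM**, and its coordinates sum to zero. By Claims 1 and 2, it is constant along lines with direction in $X$. We show that $\chi=0$ by taking repeated differences. As in Young (1985), the argument keeps track of the players common to a list of coalitions.

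**Claim 3.** *Let $z_k=t_ke_{T_k}$ for $k=1,\dots,m$, where $m\ge0$, and write $z_B=\sum_{k\in B}z_k$. Let $\Omega'$ be the set of games $v$ with $v+z_B\in\Omega$ for all $B\subseteq\{1,\dots,m\}$. Then*
$$G(v):=\sum_B(-1)^{m-|B|}\chi(v+z_B)=0\qquad\text{for all }v\in\Omega'.$$

Let $R=\bigcap_kT_k$, with $R=N$ if $m=0$. We use induction on $|R|$, simultaneously for all lists.

If $i\notin R$, then $i$ is null in some $z_k$. By **CM**, the terms of $G_i$ cancel in pairs, so $G_i=0$. Since the coordinates of $G$ sum to zero, this settles the case $|R|\le1$.

Let $|R|\ge2$. If $|T|\ge2$ and $T\not\supseteq R$, appending $te_T$ to the list makes the intersection smaller. The induction hypothesis then gives $G(v+te_T)=G(v)$ whenever both games lie in $\Omega'$. Moreover, $G$ is constant along lines with direction in $X$.

The set $\Omega'$ is convex and open in the hyperplane $v(N)=\mu$. It is invariant under permutations of $R$, because these fix every $z_k$. Given $v\in\Omega'$, its average $\bar v$ over these permutations therefore lies in $\Omega'$. The games $v$ and $\bar v$ have the same dividend at every $T\supseteq R$. By (5) and the path principle, $G(v)=G(\bar v)$.

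The members of $R$ are symmetric in each game $\bar v+z_B$. By **S**, the numbers $G_i(\bar v)$, $i\in R$, are equal. They sum to zero, since the other coordinates vanish. Hence $G(\bar v)=0$. ⋄

For the empty list, Claim 3 says that $\chi=0$. This proves (2).

Now assume **W**. Fix $d\in J$, a symmetric $v\in\Omega$ with $d(v)=d$, and $\varnothing\ne S\ne N$. For small $t>0$, both $w=v-(-1)^{n-s}te_N$ and $w+t\mathbf 1_S$ lie in $\Omega$. The first game is symmetric, and the second has dividend $d$. By **W**, (2), and (6),
$$A_d\Big(t\big/\tbinom ns\Big)\ge0 .$$
An additive function that is nonnegative at all small positive arguments is nondecreasing, and hence linear with nonnegative slope. This proves (3). ∎

#### A.2.2 Weak coalitional monotonicity as a differential inequality

Fix $\mu$ and write $\alpha(d)$ for $\alpha(\mu,d)$. Consider the condition
$$\alpha(d)+(-1)^{n-s}\binom ns\,y_S(v)\,\alpha'(d)\ge0\quad\text{for all }\varnothing\ne S\ne N\text{ and all }v\in\mathbb V_\mu\text{ with }d(v)=d.\tag{7}$$

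**Lemma 2.** *(i) If $\varphi$ satisfies **W** and is given by (3) on $\Omega$ with $\alpha\ge0$, then $\alpha$ is locally Lipschitz on $J$, and (7) holds for almost every $d\in J$.*

*(ii) Let $w$ and $v=w+t_0\mathbf 1_S$ belong to $\mathbb V_\mu$, with $t_0>0$. Suppose that $\alpha$ is Lipschitz on the closed interval between $d(w)$ and $d(v)$, and satisfies (7) almost everywhere on it. Then the rule (3) has $\varphi_S(v)\ge\varphi_S(w)$.*

*Proof.* By (6), under (3) we have
$$\varphi_S(w+t\mathbf 1_S)=\frac{s\mu}n+\alpha\big(d(w)+(-1)^{n-s}t\big)\Big(y_S(w)+t\big/\tbinom ns\Big).\tag{8}$$
Condition (7) says that the derivative in $t$ is nonnegative. Integrating proves (ii).

For (i), fix $d_0\in J$, a symmetric $v_0\in\Omega$ with dividend $d_0$, and players $i\ne j$. Put $\sigma=(-1)^{n-1}$. For small $\eta>0$, the games
$$w=v_0+(d-d_0)e_N\pm\eta(u_i-u_j)\qquad\text{and}\qquad w+t\mathbf 1_{\{i\}}$$
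lie in $\Omega$ whenever $|d-d_0|<\eta$ and $0\le t<2\eta$. Applying **W** and (8) with both signs gives
$$|\alpha(d+\sigma t)-\alpha(d)|\le\frac{t}{n\eta}\,\alpha(d+\sigma t).$$
Any two points of $(d_0-\eta,d_0+\eta)$ can be written as $d$ and $d+\sigma t$. Since $t/(n\eta)<2/3$, we obtain $\alpha\le3\alpha(d_0)$ on this interval. The same inequality then shows that $\alpha$ is Lipschitz there.

Hence $\alpha$ is differentiable almost everywhere on $J$. At each point $d$ of differentiability, **W** and (8) give the inequality in (7) for games in $\Omega$. It extends to $\mathbb V_\mu$ by mixing with a game in $\Omega$ that has the same dividend and passing to the limit. ∎

#### A.2.3 Proof of Theorem 2

*(b) implies (a).* Suppose that Sh is unbounded on the games in $\mathbb V_\mu$ with dividend $d_1$. Every $d\in J$ is a proper convex combination of $d_1$ and a point of $J$. Mixing with a fixed game in $\Omega$ shows that Sh is also unbounded at dividend $d$.

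As $y_N=0$ and the domain is permutation invariant, each $y_i$ is unbounded both above and below at dividend $d$. Condition (7) with $S=\{i\}$ gives $\alpha'=0$ almost everywhere. So $\alpha$ is constant on $J$. Up to this point, we have used neither continuity nor **N**.

By continuity, (3) holds on all of $\mathbb V_\mu$ with this constant. A null player receives $(1-\alpha)\mu/n$, so $\alpha=1$.

*(a) implies (b).* Suppose that (b) fails. Choose $v_0\in\Omega$ with $d_0=d(v_0)\ne0$, and a closed ball $B\subseteq\mathbb V$ around $v_0$. The linear map $L(v)=(v(N),d(v))$ is onto $\mathbb R^2$. So $L(B)$ contains an open disc $U$ around $(\mu,d_0)$ that misses the line $d=0$.

If $v\in\mathbb V$ and $L(v)\in U$, there is $v'\in B$ with $L((v+v')/2)=(\mu,d_0)$. The Shapley values of this midpoint and of $v'$ are bounded independently of $v$. Hence $y$ is bounded on $\mathbb V\cap L^{-1}(U)$.

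Take a smooth function $f\ge0$ with compact support in $U$ and $f(\mu,d_0)=1$, and put $\alpha=1+cf$. For small $c>0$, condition (7) holds at every worth of the grand coalition and every dividend. The rule (3) is continuous and satisfies **E**, **S**, and **R** by Theorem 1. It satisfies **W** by Lemma 2(ii), the case $M=N$ following from **E**. It satisfies **N** because $\alpha=1$ at $d=0$. Finally, it differs from Sh at $v_0+x$ for every small $x\in X$ with $y(v_0+x)\ne0$. ∎

#### A.2.4 Proof of Lemma 1

If $\partial_iv\ge0$, dropping the negative terms in (1) gives
$$d(v)\le b_+\sum_{S\subseteq N\setminus i}\frac{\partial_iv(S)}{\binom{n-1}s}=n\,b_+\,\mathrm{Sh}_i(v),\qquad\text{and likewise}\qquad -d(v)\le n\,b_-\,\mathrm{Sh}_i(v).\tag{9}$$
So every nonzero monotone game has $\mathrm{Sh}_i(v)\ge\delta(v)v(N)/n$ for all $i$. Together with efficiency, this gives $\delta(v)\le1$ and (4).

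Let $s_\pm$ attain the maximum defining $b_\pm$, and let $q^\pm$ have worth 1 if $s>s_\pm$ and 0 otherwise. By (1), $d(q^\pm)=\pm b_\pm$. The monotone games
$$\mu\big(tq^\pm+(1-t)p\big),\qquad t\in[0,1],\tag{10}$$
realize all the stated combinations. ∎

#### A.2.5 Proof of Theorem 3

Fix $\mu>0$. By Lemma 1, $J=(-b_-\mu,\,b_+\mu)$. We regard $\delta$ as a function of $d$, so that $J$ is the set where $\delta<1$.

**Claim 4.** *If $d\in J$, $\alpha(d)\ge0$, and $\alpha'(d)$ exists, then (7) is equivalent to*
$$-\frac{\alpha(d)}{b_-}\le\mu(1-\delta)\,\alpha'(d)\le\frac{\alpha(d)}{b_+}.\tag{11}$$

By Lemma 1, at dividend $d$ the number $y_S(v)$ ranges over the interval with endpoints $-\mu(1-\delta)s/n$ and $\mu(1-\delta)(n-s)/n$. It suffices to test (7) at these endpoints. Since $\binom ns\frac sn=\binom{n-1}{s-1}$ and $\binom ns\frac{n-s}n=\binom{n-1}s$, the resulting inequalities for $s=1,\dots,n-1$ are
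$$(-1)^{n-1-r}\binom{n-1}r\,\mu(1-\delta)\,\alpha'(d)\le\alpha(d),\qquad r=0,\dots,n-1 .$$
The strongest one of each sign gives (11). ⋄

Put $a_+(t)=\alpha(b_+\mu t)$ and $a_-(t)=\alpha(-b_-\mu t)$ for $t\in[0,1)$. Then (11) reads
$$-\rho_\epsilon\,a_\epsilon(t)\le(1-t)\,a_\epsilon'(t)\le a_\epsilon(t).\tag{12}$$
For a locally Lipschitz function, (12) holds almost everywhere if and only if $(1-t)a_\epsilon(t)$ is nonincreasing and $(1-t)^{-\rho_\epsilon}a_\epsilon(t)$ is nondecreasing.

*Necessity.* Let $\varphi$ satisfy the five axioms. By Theorem 1, Lemma 2(i), and Claim 4, it has the required form on $\Omega$ once we show that $\alpha(0)=1$.

Let $x$ be the additive game with $x_1=0$ and $x_j=\mu/(n-1)$ for $j\ne1$. By **N**, **S**, and **E**, $\varphi_2(x)=\mu/(n-1)$. Since $n\ge3$, there is an additive game $x'$ with positive entries, total $\mu$, and $x'_2=x_2$. It lies in $\Omega$ and has dividend zero. By **CM**,
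$$\frac{\mu}{n-1}=\varphi_2(x')=\frac\mu n+\alpha(0)\Big(\frac\mu{n-1}-\frac\mu n\Big).$$
Thus $\alpha(0)=1$.

Suppose further that $\varphi$ is continuous, and let $v\in\mathbb V_\mu$. If $\delta(v)<1$, then $v$ is a limit of games in $\Omega$ with the same dividend, so the formula holds at $v$. If $\delta(v)=1$, then $y(v)=0$. Proper mixtures of $v$ with a symmetric game in $\Omega$ also have $y=0$ and are therefore divided equally. Hence $\varphi(v)=\mathrm{ED}(v)$. The zero game is covered by **N**.

*Sufficiency.* A rescaled Shapley value has the form (2), so it satisfies **E**, **S**, and **R**. It satisfies **N** because $a(0)=1$.

An admissible function is positive, and for $t<t'$ it satisfies
$$\Big(\frac{1-t'}{1-t}\Big)^{\rho_\epsilon}\le\frac{a(t')}{a(t)}\le\frac{1-t}{1-t'} .$$
So it is locally Lipschitz. Consequently, the corresponding $\alpha$ is locally Lipschitz on $J$ and satisfies (7) almost everywhere.

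Axiom **W** for $M=N$ follows from **E**. It remains to consider monotone games $w$ and $v=w+t\mathbf 1_S$ with $t>0$ and $\varnothing\ne S\ne N$. They have a common worth $\mu>0$, and $y_S(v)>y_S(w)$. If both have $\delta<1$, Lemma 2(ii) applies. Otherwise one of them has $y=0$, so that $y_S(v)\ge0\ge y_S(w)$. As admissible functions are positive,
$$\varphi_S(v)\ge s\mu/n\ge\varphi_S(w).\qquad∎$$

#### A.2.6 Proof of Theorem 4

The stated rules clearly satisfy the axioms. Conversely, **M⁻** implies **CM** and **W**, so (3) holds on $\mathbb V^\circ$. The interior is closed under adding additive games. Therefore, for every $\mu\in\mathbb R$, the set $\Omega$ is nonempty and condition (b) of Theorem 2 holds. By the first part of A.2.3, $\alpha$ depends only on $\mu$.

Fix $i$, numbers $\mu>\mu'$, and $t\in\mathbb R$. By adding additive games to a fixed interior game, we obtain $v,w\in\mathbb V^\circ$ with
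$$v(N)=\mu,\qquad w(N)=\mu',\qquad \partial_iv=\partial_iw,\qquad \mathrm{Sh}_i(v)=t.$$
Axiom **M⁻** gives
$$(1-\alpha(\mu))\frac\mu n+\alpha(\mu)\,t\ \ge\ (1-\alpha(\mu'))\frac{\mu'}n+\alpha(\mu')\,t .$$
As $t$ is arbitrary, $\alpha(\mu)=\alpha(\mu')$. The inequality then shows that this constant is at most 1.

Finally, let $v\in\mathbb V$ and $v_0\in\mathbb V^\circ$. Let $K$ bound the absolute values of all marginal contributions in $v_0-v$, so that $|v_0(N)-v(N)|\le nK$. For $0<\eta<1$, the games
$$v^\pm=(1-\eta)v+\eta v_0\pm\eta K\sum_{j\in N}u_j$$
lie in $\mathbb V^\circ$. By **M⁻**, $\varphi_i(v^-)\le\varphi_i(v)\le\varphi_i(v^+)$. Letting $\eta\to0$ proves the formula at $v$. ∎

### A.3 Nonnegative superadditive and convex games

We prove Proposition 1. Both domains consist of monotone games. Both are regular, with $S\mapsto s^2$ in the interior. On each of them, we establish the analogue of Lemma 1 below, and in particular $0\in J$. The necessity argument of A.2.5 then applies to continuous rules with one change. To obtain $\alpha(0)=1$, approximate the game $\mu u_1$ by games in $\Omega$ with dividend zero, and use **N**.

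*(i)* The axioms survive restriction to a smaller domain, which gives the first assertion. For odd $n$, we can choose $\{s_+,s_-\}=\{(n-1)/2,\,(n+1)/2\}$. The games (10) are then superadditive. So Lemma 1 holds unchanged on this domain, and the second assertion follows.

*(ii)* In a random order, write the marginal contribution of $i$ as $v(i)$ plus the increments caused by each earlier player $j$. Taking expectations gives
$$\mathrm{Sh}_i(v)=v(i)+\sum_{j\ne i}\ \sum_{S\subseteq N\setminus\{i,j\}}\frac{\partial_j\partial_iv(S)}{n\binom{n-1}s}.$$
All terms are nonnegative in a nonnegative convex game. Also, for each $j\neq i$,
$$d(v)=\sum_{S\subseteq N\setminus\{i,j\}}(-1)^{n-s}\partial_j\partial_iv(S).$$
Put $D_+=b_-/(n-1)$ and $D_-=b_+/(n-1)$. Dropping terms as in (9) yields
$$-nD_-\mathrm{Sh}_i(v)\le d(v)\le nD_+\mathrm{Sh}_i(v).$$

For $0\le r\le n-2$, the symmetric convex game $S\mapsto\max\{s-r-1,0\}/(n-1-r)$ has total worth 1 and dividend $(-1)^{n-r}\binom{n-1}r/(n-1)$. Suitable choices of $r$ give $D_+$ and $-D_-$. Using these games in (10), we obtain Lemma 1 with $D_\pm$ in place of $b_\pm$, both in its statement and in the definition of $\delta$.

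With this $\delta$, the proof of Claim 4 again gives (11), whose constants remain $b_\pm$. Put $\kappa=(n+1)/(n-1)^2\le1$. Each of the four ratios $D_\epsilon/b_{\epsilon'}$ is at most $\kappa$. So the functions $a(t)=\alpha(\pm D_\pm\mu t)$ satisfy $|(1-t)a'(t)|\le\kappa\,a(t)$ almost everywhere, and $a(0)=1$.

For $\theta=1-\delta>0$, this gives $\theta^\kappa\le\alpha\le\theta^{-\kappa}$. Since $|y_i|\le\theta\mu$, the weighted inequality of arithmetic and geometric means yields
$$|\varphi_i-\mathrm{Sh}_i|\le(\theta^{1-\kappa}-\theta)\,\mu\le\kappa(1-\theta)\,\mu\le\kappa\mu .$$
If $\theta=0$ or the game is zero, then $\varphi=\mathrm{ED}=\mathrm{Sh}$. ∎

### A.4 Counterexamples

*Weak monotonicity on monotone games.* Let $c=1/(2n+1)$. The function $a(t)=1-ct$ satisfies (12), because $c\le1/2\le\rho_\epsilon$. So it is admissible. For any game $u$, put $\Delta(u)=\max\{d(u)/b_+,\,-d(u)/b_-\}$. On nonzero monotone games, the rule is
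$$\varphi_i(v)=\mathrm{Sh}_i(v)\Big(1-\frac{c\,\Delta(v)}{v(N)}\Big)+\frac{c\,\Delta(v)}n\ \ge0 .$$

Let $v(N)\ge w(N)$ and $\partial_iv\ge\partial_iw$. If $w$ is the zero game, there is nothing more to show. Otherwise, put $g=\mathrm{Sh}_i(v-w)\ge0$. By (9), $\Delta(v-w)\le ng$. Since $\Delta$ is subadditive and $\Delta(-u)\le2\Delta(u)$, we get $|\Delta(v)-\Delta(w)|\le2ng$. Replacing $w(N)$ by $v(N)$ in the formula for $\varphi_i(w)$ can only raise it. Therefore,
$$\varphi_i(v)-\varphi_i(w)\ge g\Big(1-\frac{c\,\Delta(v)}{v(N)}\Big)+c\,\big(\Delta(v)-\Delta(w)\big)\Big(\frac1n-\frac{\mathrm{Sh}_i(w)}{v(N)}\Big)\ge g\,(1-c-2nc)=0 .$$
Thus the rule satisfies **M⁻**.

*Games with total worth zero.* Let $\varphi(v)=2\,\mathrm{Sh}(v)$ if $v(N)=0$, and $\varphi(v)=\mathrm{Sh}(v)$ otherwise. This rule satisfies all five axioms on every domain. Indeed, the only manipulation that changes $v(N)$ is underreporting by $N$, and **E** makes it unprofitable. Hence, without continuity, the uniqueness statement in Basteck and Huettner (2023, Theorem 2) must be restricted to games with $v(N)\ne0$. None of our proofs uses that theorem.
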